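# When Can We Tell That Volatility Jumps? An Exact Threshold in Multifractal and Very Rough Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the log-price
$$X_t=W\Big(\int_0^t e^{L_s}M(ds)\Big),\qquad 0\le t\le1,$$
where $M$ is the causal log-normal multifractal measure with intermittency $\lambda^2<1$ and the Brownian motion $W$ is independent of the volatility. The Itô semimartingale $L$ carries the diffusion and the jumps of the log-variance. It has no covariation with the noise driving $M$, but its locally bounded characteristics may depend on past volatility.

We prove that the law of the price path is absolutely continuous with respect to its law for $L=0$ on the event that all jumps of $L$ are smaller than $\sqrt2\,\pi\lambda$ in modulus, and singular on the complement. Jumps of at least this size are recovered exactly from one path. Smaller jumps, of any activity, and the diffusion part cannot be detected consistently, even from a continuous record. For $n$ equidistant prices and a Hurst index with $H\log n\to a<\infty$, the threshold is $2\pi\lambda\sqrt{a/(e^{2a}-1)}$. Above it we count the jumps, estimate their sizes and date them within $n^{-1+o(1)}$, without knowing $\lambda$ or $H$.

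**Key-words:** Stochastic Volatility, Volatility Jumps, Identification, Multiplicative Chaos, Girsanov Theorem.

## 1 Introduction

Estimated volatility often shows abrupt changes. Whether they are jumps or fast continuous movements matters for hedging and for the persistence attributed to large shocks. Avesani and Bertrand [1] made this a statistical question. They modelled volatility by a diffusion together with a jump process, and dated the jumps by comparing moving averages with two window sizes. They also noticed that the breaks seen through a short window look like autocorrelation through a long one, and asked which time scale should be trusted.

Later work gave a positive answer when the continuous part of volatility has some regularity. Jacod and Todorov [14] test for volatility jumps at the times of price jumps. Bibinger, Jirak and Vetter [6] treat unknown times. For a Hölder exponent $\alpha>0$ they show that the smallest detectable jump has order $(\log n/n)^{\alpha/(2\alpha+1)}$. Noisy prices are considered in [7], and directly observed Gaussian or fractional processes in [8, 15]. In the high-frequency models of these papers, a jump of fixed size is eventually detected.

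The measured regularity of volatility is, however, very low. Gatheral, Jaisson and Rosenbaum [12] found a Hurst index $H$ near $0.1$. Wu, Muzy and Bacry [19] find values very close to $0$ for individual stocks, and $H=0$ is the multifractal random walk of [2]. Roughness itself can be tested [10, 21]. But at these values $H\log n$ is not large for any realistic sample, and the results above do not say what remains of the distinction between jumping and diffusing.

We answer this question for a log-normal rough factor multiplied by $e^L$. Here $L$ is an Itô semimartingale with locally bounded characteristics, orthogonal to the noise of the rough factor, and there is no leverage.

- For $H=0$, the Lebesgue decomposition of the price law with respect to the model $L=0$ is decided by the largest jump of $L$. The critical size is $\sqrt2\,\pi\lambda$, and jumps of exactly this size are visible (Theorem 6.1).
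- For $H\log n\to a<\infty$, the detection threshold is still a positive constant, which we compute (Theorems 4.1 and 5.1).
- The threshold is attained by averaging over window sizes on a logarithmic scale. For $H=0$ all scales receive the same weight.

The closest earlier result is probabilistic. Davis and Monroe [11] added the signal $\varepsilon\sqrt{(t-U)^+}$ to a Brownian motion, with $U$ uniform and independent. They proved absolute continuity for $\varepsilon<2$ and singularity for $\varepsilon>\sqrt8$; the problem they left is treated by Yaskov [20]. The likelihood ratio of such an independent random shift is the mass of a Gaussian multiplicative chaos (see Shamov [17]). After whitening, one independent jump in a directly observed multifractal log-volatility is a signal of this form, so we claim no novelty for the constant in that case. Independent Gaussian perturbations are also classical; see Cheridito [9].

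A volatility model needs more. It may have infinitely many jumps, a diffusion part, and coefficients that react to the very noise in which they are hidden. Our main tool, Theorem 2.1, is an absolute continuity theorem of this generality. We then pass from the unobserved log-volatility to discrete prices.

The paper is organized as follows. Section 2 gives the model and Theorem 2.1. Section 3 describes the estimator. Section 4 treats jumps below the threshold and Section 5 those above it. Section 6 treats a continuous record.

The proofs are in the appendices: Theorem 2.1 in Appendix A, the results of Section 3 in Appendix B, Theorem 4.1 in Appendix C, and Theorems 5.1 and 6.1 in Appendix D.

## 2 Description of the Model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le1},P)$ be a stochastic basis. Let $B$ be a two-sided Brownian motion on $[-1,1]$ whose past $B^-=(B_s)_{s\le0}$ is $\mathcal F_0$-measurable and which is an $(\mathcal F_t)$-Brownian motion on $[0,1]$. For $0<\lambda<1$ and $0\le H\le1/4$, put
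$$g(x)=\lambda x^{H-1/2}1_{(0,1]}(x),\qquad \omega^\ell_t=\int_{t-1}^{t-\ell}g(t-s)\,dB_s,\qquad M(dt)=\lim_{\ell\to0}e^{\omega_t^\ell-\frac12\operatorname{Var}\omega_t^\ell}\,dt .$$
The covariances at distance $d\le1$ increase as $\ell\downarrow0$. They are bounded by $\lambda^2$ times
$$\int_0^1x^{-1/2}(x+d)^{-1/2}dx\le2+\log(1/d).\tag{1}$$
Hence the limit exists in $L^2$. The measure $M$ has no atoms and charges every interval [16].

We write $\omega=\lim\omega^\ell$. For $H>0$ this is a stationary rough log-variance. For $H=0$ it is a distribution with a continuous primitive, and $M$ is the causal form [18] of the multifractal measure.

The log-price is
$$X_t=W(A_t),\qquad A_t=\int_0^te^{L_s}M(ds),\tag{2}$$
where $W$ is a Brownian motion independent of $\mathcal F_1$. A jump $\delta$ of $L$ multiplies the volatility by $e^{\delta/2}$. We write $J=\sup_{t\le1}|\Delta L_t|$, and $P_0$ for the law of $X$ when $L=0$. We use the following assumptions.

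**(A0)** $L$ is an Itô semimartingale with $L_0=0$. Its drift $b_t$, diffusion variance $c_t$ and jump kernel $F_t(dx)$ are such that $|b_t|+c_t+\int(x^2\wedge1)F_t(dx)$ is locally bounded.

**(A1)** $[L,B]=0$.

**(A2)** We observe $X^{(n)}=(X_{t_i})_{i\le n}$ with $t_i=i/n$. The index $H=H_n$ satisfies $H\log n\to a\in[0,\infty)$, while $L$ and $\lambda$ are fixed.

Assumption (A1) restricts only the continuous martingale part of $L$, and is much weaker than independence. Assumption (A2) includes $H=0$. The threshold will be
$$\delta(a)=\pi\lambda\sqrt{\frac2{m(a)}},\qquad m(a)=\int_0^1e^{2ax}dx,\qquad\delta_c=\delta(0)=\sqrt2\,\pi\lambda .$$

### Applications

**Example 1:** $L$ is a Lévy process, or a Lévy-driven Ornstein-Uhlenbeck process, independent of $B$.

**Example 2:** $L$ is a finite Markov chain, as in regime-switching models [13].

**Example 3:** For $H=0$, $L$ is a jump-diffusion whose Brownian motion is orthogonal to $B$. Its coefficients and jump intensity are bounded predictable functionals of the past of $A$ and $L$.

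A jump becomes a drift proportional to $(t-T)^{-1/2}$ in the noise $B$. This drift is not square integrable, so Girsanov's theorem does not apply. The following result replaces it.

**THEOREM 2.1** *Let $N$ satisfy (A0) and (A1), and put*
$$Y_t=B_t+\int_0^t(t-s)^{-1/2}N_s\,ds,\qquad0\le t\le1 .$$
*Then $P(Y\in\cdot\,,\ \sup_t|\Delta N_t|<\sqrt2)$ is absolutely continuous with respect to Wiener measure.*

**Proof:** See Appendix A. ∎

**Remark:** By [11], the constant cannot be increased. Nor can (A1) be dropped. For $N=B$, the covariance of $dY$ differs from the identity by a kernel of order $|t-s|^{-1/2}$, so the Feldman-Hájek theorem gives singularity.

## 3 Jump Size Estimation

### 3.1 Description of the Estimator

For a function $V$ and a window $h$, the filtered derivative [3] is
$$D_hV(\tau)=\frac1h\int_\tau^{\tau+h}V-\frac1h\int_{\tau-h}^\tau V .$$
We apply it to the log squared returns,
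$$V^n(t)=\log(X_{t_i}-X_{t_{i-1}})^2,\qquad t\in I_i=(t_{i-1},t_i].$$
Let $\nu=\lceil e^{\sqrt{\log n}}\rceil$, $r_n=\nu^2/n$ and $R_n=1/\log n$. Put $w(r,R)=\int_r^Rh^{-1-2H}dh$ and $w_n=w(r_n,R_n)$. Under (A2), $w_n\sim m(a)\log n$. The estimator of the jump at $\tau$ is
$$S_n(\tau)=\frac1{w_n}\int_{r_n}^{R_n}D_hV^n(\tau)\,\frac{dh}{h^{1+2H}},\qquad R_n\le\tau\le1-R_n .\tag{3}$$

### 3.2 Decomposition of the Estimator

**Proposition 3.1** *Assume (A2) and let $L$ be càdlàg. Then, almost surely,*
$$\sup_{r_n\le h\le1/2}\ \sup_{h\le\tau\le1-h}|D_hV^n(\tau)-D_hL(\tau)-D_h\omega(\tau)|\to0 .$$

That a log-correlated field can be recovered from its chaos goes back to [5]. Here we need recovery from returns, uniformly and almost down to the sampling step.

With $G_{r,R}(\tau)=\int_r^RD_h\omega(\tau)h^{-1-2H}dh$, we obtain, uniformly in $\tau$,
$$S_n(\tau)=\frac1{w_n}\int_{r_n}^{R_n}D_hL(\tau)\frac{dh}{h^{1+2H}}+\frac{G_{r_n,R_n}(\tau)}{w_n}+o(1).\tag{4}$$
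The Gaussian term has variance close to $\pi^2\lambda^2/w_n$. Multiplying its standard deviation by $\sqrt{2\log n}$ gives $\delta(a)$.

### 3.3 Unknown Parameters

For $h=n^{-x}$ let $Q(x)=\int_h^{1-h}D_hV^n(\tau)^2d\tau$. Put
$$\hat\lambda^2=\frac{Q(1/3)^2}{(4\log2)\,Q(2/3)},\qquad\hat a=\frac32\log^+\frac{Q(1/3)}{Q(2/3)} .$$
Round $\hat a$ to a multiple of $1/\log n$, and let $\hat S_n$ be (3) computed with $\hat a/\log n$ in place of $H$.

**Proposition 3.2** *Assume (A2) and let $L$ be càdlàg. Then $\hat\lambda\to\lambda$, $\hat a\to a$ and $\sup|\hat S_n-S_n|\to0$ in probability.*

Both propositions are proved in Appendix B.

## 4 Undetectable Jumps and Diffusions

**THEOREM 4.1** *Assume (A0), (A1) and (A2). For all Borel sets $\Lambda_n$,*
$$P_0(X^{(n)}\in\Lambda_n)\to0\quad\Longrightarrow\quad P\big(X^{(n)}\in\Lambda_n,\ J<\delta(a)\big)\to0 .$$

**Proof:** See Appendix C. ∎

Thus a statistic that converges in probability to a constant when $L=0$ has the same limit on $\{J<\delta(a)\}$. In a class of models that contains $L=0$, no procedure consistently detects jumps below the threshold, counts the regimes that they connect, or estimates $\int_0^1c_t\,dt$. Infinitely many small jumps do not add up to a detectable effect.

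The theorem excludes consistency. It does not exclude tests whose power exceeds their level.

## 5 Estimation of the Large Jumps and Their Times

Fix $z>\delta(a)$. Choose a maximizer $\hat\tau$ of $|S_n|$, and stop if $|S_n(\hat\tau)|\le z$. Otherwise record $(\hat\tau,S_n(\hat\tau))$, delete $(\hat\tau-2R_n,\hat\tau+2R_n)$ from the search set, and repeat.

**THEOREM 5.1** *Assume (A0), (A1) and (A2), and fix $\gamma>0$. On the event that no jump of $L$ has modulus exactly $z$, the following holds outside a set of probability tending to zero. The recorded times $\hat\tau_j$ correspond one to one to the times $T_j$ with $|\Delta L_{T_j}|>z$, and*
$$|\hat\tau_j-T_j|\le n^{-1+\gamma},\qquad|S_n(\hat\tau_j)-\Delta L_{T_j}|\le\gamma .$$
*The same holds with $\hat S_n$ in place of $S_n$, and with a random level converging in probability to $z$.*

**Proof:** See Appendix D. ∎

Since $z$ may be arbitrarily close to $\delta(a)$, Theorems 4.1 and 5.1 identify the exact threshold. By Proposition 3.2, any fixed multiple larger than one of the estimated threshold may be used as the level.

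## 6 What Do We See in a Continuous Record?

Let $H=0$. By Proposition 3.1, $D_h(\omega+L)$ is a functional of the price path. For $0<\tau<1$ and any $0<R\le\tau\wedge(1-\tau)$, define
$$\Sigma_k(\tau)=\int_{e^{-k}}^RD_h(\omega+L)(\tau)\frac{dh}h,\qquad\mathcal T=\Big\{\tau:\limsup_{k\to\infty}\frac{|\Sigma_k(\tau)|-\delta_ck}{\sqrt k}>0\Big\},$$
where $k$ runs through the integers. The set $\mathcal T$ does not depend on $R$.

**THEOREM 6.1** *Assume (A0), (A1) and $H=0$.*

*i) The Lebesgue decomposition of the law of $X$ is given by*
$$P(X\in\cdot\,,\ J<\delta_c)\ll P_0,\qquad P(X\in\cdot\,,\ J\ge\delta_c)\perp P_0 .$$

*ii) Almost surely, $\mathcal T=\{t:|\Delta L_t|\ge\delta_c\}$, and $\Sigma_k(t)/k\to\Delta L_t$ for every $t\in\mathcal T$.*

*iii) If $L$ is independent of $B$ and $J<\delta_c$ almost surely, the law of $X$ is equivalent to $P_0$.*

**Proof:** See Appendix D. ∎

For instance, let $L$ be independent of $B$, and let it be either a Brownian motion or a compound Poisson process with jumps smaller than $\delta_c$. By iii), the two price laws have the same null sets. No almost sure property of the price path distinguishes the volatility that diffuses from the one that jumps.

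The table gives the critical volatility ratio $e^{\delta(a)/2}$ for two illustrative intermittencies. With $n=20000$, the columns correspond roughly to $H=0$, $0.02$ and $0.1$. The entries are limiting values, not finite-sample critical values.

| | $a=0$ | $a=0.2$ | $a=1$ |
|---|---|---|---|
| $\lambda^2=0.02$ | 1.37 | 1.33 | 1.19 |
| $\lambda^2=0.07$ | 1.80 | 1.70 | 1.39 |

In the multifractal model with $\lambda^2=0.07$, a permanent rise of volatility by three quarters at an unannounced time is below the threshold, whatever the sampling frequency.

## A APPENDIX (Absolute Continuity for Semimartingale Perturbations)

### A.1 Preliminaries

Call $N$ *$K$-regular* if it has bounded jumps and $N=\int_0^\cdot b\,ds+\bar N$, where $|b|\le K$ and $\bar N$ is a martingale with $\bar N_0=0$ and $d\langle\bar N\rangle\le K\,dt$. For predictable $f\ge0$ we then have
$$E\sum_tf_t1_{\{|\Delta N_t|>\eta\}}\le K\eta^{-2}\int_0^1Ef_t\,dt.\tag{5}$$
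If the jumps are bounded by $\rho$ and $f$ is bounded and predictable, then
$$\exp\Big(\int_0^tf\,dN-K\int_0^t\big(|f|+f^2e^{\rho|f|}\big)ds\Big)\quad\text{is a supermartingale.}\tag{6}$$

Removing the jumps above a fixed size preserves regularity, with another constant. Reducing the filtration to one to which $N$ is adapted preserves it too. We may therefore work on canonical path spaces and use regular conditional laws.

We *localize* as follows. Stop $L$ while its characteristics are bounded, and remove the jumps larger than $\rho$. The resulting process is regular and still satisfies (A1). It equals $L$ on $\{J\le\rho\}$ outside an event of arbitrarily small probability.

**Lemma A.1** *If $N$ is $K$-regular and $[N,B]=0$, then $N$ is $K$-regular, with the same decomposition, for the filtration $\mathcal F_t\vee\sigma(B)$.*

**Proof:** Let $U$ be $\bar N$ or $[\bar N]-\langle\bar N\rangle$. It is a square integrable martingale orthogonal to $B$. A bounded functional $\Phi$ of the increments of $B$ after $s$ has the form $E\Phi+\int_s^1\phi\,dB$. Hence $E[(U_t-U_s)\Phi\mid\mathcal F_s]=0$. ∎

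Localization, (5) and dominated convergence give the following consequence under (A0) and (A1).

**(T)** *Let $E_n$ be Borel sets with $P((t,B)\in E_n)\to0$ for almost every $t$. Then $P(\exists t:|\Delta L_t|>\eta,\ (t,B)\in E_n)\to0$ for every $\eta>0$.*

Extend $N$ by zero to negative times and define the predictable process
$$\Gamma_s=\int_0^{e^2}|N_{s-}-N_{s-x}|\frac{dx}x .$$

**Lemma A.2** *If $N$ is $K$-regular with jumps bounded by $\rho$, and $\theta\rho\le1/8$, then $\sup_sEe^{\theta\Gamma_s}\le C(K,\theta)$.*

**Proof:** For $i\ge0$ let $d_i=e^{2-i}$, and let $O_i$ be the supremum of $|N_r-N_{s-d_i}|$ over $r\in[s-d_i,s-d_{i+1}]$. For $x\in[d_{j+1},d_j]$ we have $|N_{s-}-N_{s-x}|\le2\sum_{i\ge j}O_i$. Thus $\theta\Gamma_s\le\sum_i\mu_iO_i$, where $\mu_i=2\theta(i+1)$.

Condition on the past at time $s-d_i$. Doob's inequality gives $EO_i^2\le Cd_i$. The maximal inequality for (6) with $f=\pm3\mu_i$ gives $P(O_i>x)\le Ce^{-3\mu_ix}$, because $d_i(\mu_i+\mu_i^2e^{3\rho\mu_i})$ is bounded when $6\theta\rho<1$. Hence $Ee^{2\mu_iO_i}\le C$.

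From $e^x\le1+xe^x$ and the Cauchy-Schwarz inequality, the conditional mean of $e^{\mu_iO_i}$ is at most $1+C(i+1)e^{-i/2}$. The intervals follow one another in time, so these bounds multiply. Their product converges. ∎

### A.2 The Uniform Estimate

Fix $c_0,m\ge1$. Call $\kappa\in C^1[0,1]$ *admissible* if, for $0<x\le1$,
$$0<\kappa(x)\le c_0x^{-1/2},\qquad0\le-\kappa'(x)\le c_0x^{-3/2},\qquad\int_x^1\kappa^2\le m\log(1/x).$$
Set
$$u_t=\int_0^t\kappa(t-s)\,dN_s,\qquad Y_t=B_t+\int_0^tu_s\,ds .$$

**Proposition A.3** *Let $N$ be $K$-regular with $[N,B]=0$ and jumps bounded by $\rho$, where $m\rho^2<2$. There is a function $\psi_N$ with $\psi_N(0+)=0$ such that, for every admissible $\kappa$ and every Borel set $\Lambda$,*
$$P((B^-,Y)\in\Lambda)\le\psi_N\big(P((B^-,B)\in\Lambda)\big).$$

The proof uses the truncated second moment method of multiplicative chaos, as in [4]. Since $N$ depends on the noise, the two copies are coupled through $Y$, in the manner of Yamada and Watanabe.

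**Proof:** Choose $\rho_1>\rho$ and $\gamma>0$ with $\beta=(\frac12+\gamma)m\rho_1^2<1$. Note that $\rho_1<\sqrt2$. Choose $p>1$ with $p\beta<1$, and set
$$q=\frac p{p-1},\qquad\chi=4qc_0^2,\qquad\eta=\min\Big(\frac{\rho_1-\rho}2,\frac1{32\chi}\Big).$$
No constant below depends on $\kappa$.

In the first four steps, the filtration is generated by $(B,N)$ on $[0,1]$ and $N$ is *elementary*. This means that, for some stopping time $\sigma\le1$, $|N|\le\eta$ on $[0,\sigma)$ and $N$ is constant after $\sigma$. Then $u$ is bounded.

There is at most one jump larger than $2\eta$, and it occurs at $\sigma$. Let $T$ be its time, with $T=\infty$ if there is none. Let $N^0$ be $N$ without this jump.

**First Step: stopping.** Fix $y>1$. The processes $N$ and $N^0$ have the same $\Gamma$ on $[0,\sigma]$. Lemma A.2 with $\theta=2\chi$ gives
$$P\Big(\int_0^\sigma e^{2\chi\Gamma_s}ds\ge y\Big)\le C/y .$$
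At this cost in probability, we stop $N$ when the integral reaches $y$. It remains elementary, and we keep the same notation.

For $s>\sigma$ we have
$$\Gamma_s\le(2\eta+|\Delta N_\sigma|)\log\frac{e^2}{s-\sigma}.$$
The prefactor is at most $4\eta$ if $T=\infty$, and at most $2$ otherwise. Since $\eta\chi\le1/32$, we have on every path
$$\int_0^{T\wedge1}e^{2\chi\Gamma_s}ds\le y+C,\qquad\int_0^1e^{3\eta\chi\Gamma_s}ds\le y+C.\tag{7}$$

**Second Step: truncation.** Let $Z_t=\exp(\int_0^tu\,dY-\frac12\int_0^tu^2ds)$. Let $\mathcal G$ be the event that $T=\infty$ or
$$Z_1/Z_t\le y\,(t-T)^{-\beta}\quad\text{for all }t\in(T,1].$$
After $T$, the path of $u$ is $\mathcal F_T$-measurable. Integration by parts gives $|u_t|\le\rho_1\kappa(t-T)$. Hence
$$v_t:=\int_t^1u_s^2\,ds\le m\rho_1^2\log\frac1{t-T}.$$
Under $P$ we have $\log(Z_1/Z_t)=\int_t^1u\,dB+v_t/2$. Given $\mathcal F_T$, the stochastic integral, read backwards in $t$, is a Brownian motion at time $v_t$. It crosses the line $\log y+\gamma v$ with probability at most $y^{-2\gamma}$. Therefore $P(\mathcal G^c)\le y^{-2\gamma}$.

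**Third Step: two copies.** Put $d\mathbb Q=Z_1^{-1}dP$. Under $\mathbb Q$, $Y$ is a Brownian motion, and $N$ is still $K$-regular because $[N,B]=0$. Extend $\mathbb Q$ to carry a process $N'$ such that $N$ and $N'$ are independent and identically distributed given $Y$. Primes will refer to $N'$.

The conditional law of $N|_{[0,t]}$ given $Y$ depends only on $Y|_{[0,t]}$. So $Y$ remains a Brownian motion in the filtration of $(Y,N,N')$.

By Lemma A.1 and conditional independence, $N$ keeps its decomposition and its bounds when the whole paths of $Y$ and $N'$ are revealed at time zero. In particular it is $K$-regular in the joint filtration, and so is $N'$. It also follows that $\bar N\bar N'$ is a martingale and, by (5), that there are no common jumps. Hence $[N,N']=0$.

Let $\tilde{\mathbb Q}$ have as its $\mathbb Q$-density the stochastic exponential $\tilde Z_1$ of $\int(u+u')dY$. Both processes remain $K$-regular under $\tilde{\mathbb Q}$, and
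$$Z_tZ'_t=\tilde Z_t\exp\int_0^tu_su'_s\,ds .$$
We claim that
$$\sup_{t\le1}E_{\tilde{\mathbb Q}}\Big[\exp\Big(q\int_0^tuu'ds\Big);\ t\le T'\Big]\le C(y).\tag{8}$$

Fix $t$. For $r\le s\le t$ put
$$k(r,s)=\int_s^t\kappa(x-r)\kappa(x-s)\,dx,\qquad\alpha_s=\int_{[0,s)}k(r,s)\,dN_r .$$
The product rule, $[N,N']=0$ and the stochastic Fubini theorem give
$$\int_0^tuu'ds=\int_0^t\alpha\,dN'+\int_0^t\alpha'\,dN.\tag{9}$$
Integration by parts gives
$$\alpha_s=k(0,s)N_{s-}+\int_0^s(N_{s-}-N_r)\,\partial_rk(r,s)\,dr .$$
By (1), $k(0,s)\le c_0^2\log(e^2/s)$. Moreover
$$0\le\partial_rk(r,s)\le c_0^2\int_0^\infty(x+s-r)^{-3/2}x^{-1/2}dx=\frac{2c_0^2}{s-r}.$$
Thus $2q|\alpha_s|\le\chi\Gamma_s$, and likewise $2q|\alpha'_s|\le\chi\Gamma'_s$.

Since $\alpha_t=0$, on $\{t\le T'\}$ the right side of (9) equals
$$\int_0^t\alpha\,dN'^{\,0}+\int_0^{t\wedge T'}\alpha'\,dN .$$
The jumps of $N'^{\,0}$ are at most $2\eta$. So (6) and the second bound in (7) control the exponential moment of order $2q$ of the first integral. The jumps of $N$ are at most $\sqrt2$. So (6) and the first bound in (7), for $N'$, control that of the second integral. The Cauchy-Schwarz inequality proves (8).

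**Fourth Step: the second moment.** Let $\mathbb W$ be Wiener measure. Conditioning on $Y$ and using the Cauchy-Schwarz inequality,
$$P(Y\in\Lambda,\mathcal G)^2\le\mathbb W(\Lambda)\,E_{\mathbb Q}[Z_1Z'_1;\mathcal G\cap\mathcal G'].$$
By (8) with $t=1$ and symmetry, the events $\{T'=\infty\}$ and $\{T=\infty\}$ contribute at most $C(y)$. By symmetry again, it remains to treat $\{T<T'\le1\}$.

There we use $\mathcal G$ at time $T'$, then optional stopping for $Z'$, then (5):
$$\begin{aligned}E_{\mathbb Q}[Z_1Z'_1;\mathcal G,\ T<T'\le1]&\le y\,E_{\mathbb Q}[Z_{T'}Z'_{T'}(T'-T)^{-\beta};\ T<T'\le1]\\&\le Cy\int_0^1E_{\tilde{\mathbb Q}}\big[e^{\int_0^tuu'ds}(t-T)^{-\beta};\ T<t\le T'\big]\,dt .\end{aligned}$$
By (5), $E_{\tilde{\mathbb Q}}[(t-T)^{-p\beta};T<t]\le C\int_0^1x^{-p\beta}dx<\infty$. Hölder's inequality and (8) now bound the last line by $C(y)$.

We have proved, for every elementary $N$, that
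$$P(Y\in\Lambda)\le\psi(\mathbb W(\Lambda)),\qquad\psi(x)=\inf_{y>1}\big(Cy^{-1}+y^{-2\gamma}+C(y)\sqrt x\big).\tag{10}$$
The function $\psi$ is concave and nondecreasing, with $\psi(0+)=0$. It depends only on $K,\rho,m,c_0$.

**Fifth Step: the general case.** Put $\sigma_0=0$ and
$$\sigma_{j+1}=\inf\{t>\sigma_j:|N_t-N_{\sigma_j}|>\eta\}\wedge1 .$$
Let $Y^j$ be built from $N$ stopped at $\sigma_j$, so that $Y^0=B$. Extend $B$ independently beyond time $1$.

Given $\mathcal F_{\sigma_j}$, the process $\hat B=B_{\sigma_j+\cdot}-B_{\sigma_j}$ is a Brownian motion, and $\hat N=N_{(\sigma_j+\cdot)\wedge\sigma_{j+1}}-N_{\sigma_j}$ is elementary. Let $\hat Y$ be built from this pair.

The whole drift of $Y^j$ is $\mathcal F_{\sigma_j}$-measurable. Hence one $\mathcal F_{\sigma_j}$-measurable map sends $\hat B$ to $(B^-,Y^j)$ and $\hat Y$ to $(B^-,Y^{j+1})$. Applying (10) conditionally, and then Jensen's inequality,
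$$P((B^-,Y^{j+1})\in\Lambda)\le\psi\big(P((B^-,Y^j)\in\Lambda)\big).$$
Since $N$ is càdlàg, $P(\sigma_j<1)\to0$. We may take $\psi_N=\inf_j\{\psi^{\circ j}+P(\sigma_j<1)\}$. ∎

**Proof of Theorem 2.1:** Localize with $\rho<\sqrt2$. The kernels $\kappa(x)=(x+\varepsilon)^{-1/2}$ are admissible with $c_0=m=1$. The corresponding processes $B_t+\int_0^t\kappa(t-s)N_s\,ds$ converge uniformly to $Y$. Thus $P(Y\in O)\le\psi_N(\mathbb W(O))$ for every open set $O$. Outer regularity of $\mathbb W$ gives absolute continuity. Finally let $\rho\uparrow\sqrt2$. ∎

## B APPENDIX (Gaussian Bounds and Proofs for Section 3)

**Lemma B.1** *Let $0<r<R\le1/2$, with $y=\log(1/r)\ge2$.*

*i) Uniformly in $r$, $R$ and $H$,*
$$s^2:=\operatorname{Var}G_{r,R}(\tau)=s_H^2\,w(r,R)+O(r^{-2H}),$$
*where $s_H$ is continuous in $H$ and $s_0=\pi\lambda$.*

*ii) Let $I\subset[R,1-R]$ be an interval of length at most $D$, where $r\le D\le1$. With probability at least $1-Cy^{-2}$,*
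$$\sup_I|G_{r,R}|\le s\sqrt{2\log(2D/r)+6\log y}+Cr^{-H}.$$

**Proof:** Up to a constant factor of modulus one, $D_h$ has transfer function $\varphi(h\xi)$, where $\varphi(x)=2(1-\cos x)/x$. For $x>0$ we have $0\le\varphi(x)\le\min(x,4/x)$. Hence
$$s^2=\frac1\pi\int_0^\infty\Phi^2|\hat g|^2d\xi,\qquad\Phi(\xi)=\xi^{2H}\int_{r\xi}^{R\xi}\varphi(x)x^{-1-2H}dx .$$
We have $|\hat g(\xi)|^2\le C\xi^{-1-2H}$ for all $\xi>0$. For $\xi\ge1$, with Euler's Gamma function,
$$|\hat g(\xi)|^2=\lambda^2\,\Gamma(H+\tfrac12)^2\,\xi^{-1-2H}\big(1+O(\xi^{-1/4})\big).$$
Put $e_H=\int_0^\infty\varphi(x)x^{-1-2H}dx$, so that $e_0=\pi$. Then $\xi^{-2H}\Phi(\xi)$ equals

- $O((R\xi)^{1-2H})$ for $\xi<1/R$;
- $e_H+O((r\xi)^{1-2H}+(R\xi)^{-1-2H})$ for $1/R\le\xi\le1/r$;
- $O((r\xi)^{-1-2H})$ for $\xi>1/r$.

Since $\int_{1/R}^{1/r}\xi^{2H-1}d\xi=w(r,R)$, this gives i) with $s_H^2=\lambda^2\Gamma(H+\frac12)^2e_H^2/\pi$.

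The same bounds give
$$E\big(G_{r,R}(\tau+d)-G_{r,R}(\tau)\big)^2\le Cd\int_0^\infty\xi\,\Phi^2|\hat g|^2d\xi\le Cr^{-2H}d/r .$$
Cover $I$ by at most $2Dy/r$ cells of length $r/y$. A union bound over one point per cell gives the first term of ii), with failure probability at most $2y^{-2}$. By the Dudley and Borell inequalities, the oscillation on a given cell exceeds $Cr^{-H}$ with probability at most $e^{-3y}$. There are at most $2ye^y$ cells. ∎

**Proof of Proposition 3.1:** Let $\ell=\nu/n$, and let $M'$ be the chaos built from the kernel $g1_{(0,\ell]}$. Then $M(dt)=\exp(\omega_t^\ell-\frac12\operatorname{Var}\omega_t^\ell)M'(dt)$.

The returns are $(A_{t_i}-A_{t_{i-1}})^{1/2}\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of $\mathcal F_1$. So for $t\in I_i$,
$$V^n(t)=\text{const}+L_t+\omega^\ell_t+\zeta_i+O\big(\operatorname{osc}_{I_i}L+\operatorname{osc}_{I_i}\omega^\ell\big),\qquad\zeta_i=\log\big(nM'(I_i)\xi_i^2\big).$$
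The operator $D_h$ removes the constant. Four errors remain. Each probabilistic bound below fails with probability $O(n^{-2})$, so the Borel-Cantelli lemma applies.

*a) Oscillation of $L$.* For every $\eta>0$, the number of cells with $\operatorname{osc}_{I_i}L>\eta$ is bounded in $n$. Since $nh\ge\nu^2\to\infty$, the window averages of these oscillations tend to zero uniformly.

*b) Oscillation of $\omega^\ell$.* Its kernel has supremum $g(\ell)$ and total variation $2g(\ell)$. Thus $E(\omega^\ell_{t+d}-\omega_t^\ell)^2\le2d/\ell$. The Dudley and Borell inequalities give $\max_i\operatorname{osc}_{I_i}\omega^\ell\le C\sqrt{\log n/\nu}$.

*c) The field $\omega-\omega^\ell$.* By Young's inequality, $\operatorname{Var}\int_s^t(\omega-\omega^\ell)\le4\ell|t-s|$. The same Gaussian inequalities give, uniformly for $h\ge r_n$,
$$|D_h(\omega-\omega^\ell)|\le C\sqrt{\ell\log n/h}\le C\sqrt{\log n/\nu}.$$

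*d) The variables $\zeta_i$.* We use two facts from [16]. Kahane's inequality says that the mean of a convex function of the mass of a chaos increases with the covariance kernel. Also, for $\lambda^2<2$, the chaos with kernel $\lambda^2\log^+(1/|t-s|)$ gives $[0,1]$ a mass with finite negative moments.

By (1), after rescaling $I_i$ to $[0,1]$, the covariance for $M'$ is at most this kernel plus $\lambda^2(2+\log n)$. Comparing the regularized fields and using Fatou's lemma, we get $E(nM'(I_i))^{-1}\le Cn$. Also $E\,nM'(I_i)=1$. Therefore
$$P(|\zeta_i|>x)\le Cne^{-x/4},$$
and we may truncate all the $\zeta_i$ at $20\log n$.

The $\zeta_i$ have a common law, and they are independent within each residue class modulo $\nu+1$. Apply Hoeffding's inequality in each class, with a union bound over blocks. Every centred sum of $j$ consecutive terms is then at most $C(\log n)^{3/2}\sqrt{\nu(j+\nu)}$ in modulus. The contribution to $D_h$, including incomplete cells, is $O((\log n)^{3/2}\nu^{-1/2})$.

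Since $\nu$ exceeds every power of $\log n$, all four errors vanish. ∎

**Proof of Proposition 3.2:** Let $h=n^{-x}$ with $0<x<1$. The spectral formula and dominated convergence give
$$E(D_h\omega)^2\to\lambda^2e^{-2ax}\int_0^\infty\varphi(v)^2\frac{dv}v=(4\log2)\lambda^2e^{-2ax}.$$
Moreover
$$\operatorname{Var}\int(D_h\omega)^2d\tau\le C\int\varphi(h\xi)^4|\hat g|^4d\xi\le Ch,$$
and $\int(D_hL)^2d\tau\to0$ pathwise. By Proposition 3.1, $Q(x)\to(4\log2)\lambda^2e^{-2ax}$ in probability. So $\hat\lambda$ and $\hat a$ are consistent.

Choose $\varepsilon_n\to0$ with $P(|\hat a-H\log n|>\varepsilon_n)\to0$. There are $O(\log n)$ possible values of $\hat a$ in this range. Each changes the normalized weights in (3) by a factor $1+O(\varepsilon_n)$, uniformly in $h$. The non-Gaussian terms in (4) therefore change by $o(1)$.

Since $\varphi\ge0$, the transfer function of the Gaussian term changes by at most $C\varepsilon_n\Phi/w_n$. The proof of Lemma B.1 ii) bounds the resulting change by $C\varepsilon_n$, with failure probability $O((\log n)^{-2})$. A union bound over the possible values finishes the proof. ∎

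## C APPENDIX (Proof of Theorem 4.1)

By localization we may assume that $L$ is regular, with jumps bounded by some $\delta'<\delta(a)$. Put $N=L/(\pi\lambda)$ and $\rho=\delta'/(\pi\lambda)$. Choose $m>m(a)$ with $m\rho^2<2$.

**First Step: a smoothed version of $L$ cannot be detected.** Let
$$\varepsilon=\frac1{n\log n},\qquad\kappa(x)=\cos(\pi H)\,(x+\varepsilon)^{-1/2-H}.$$
Since $\varepsilon^{-H}\to e^a$, the first two admissibility conditions hold with a fixed $c_0$. For $x\ge\varepsilon$,
$$\int_x^1\kappa^2\le\int_0^{\log(1/x)}e^{2Hv}dv\le(m(a)+o(1))\log(1/x).$$
Also $\int_0^\varepsilon\kappa^2\le\varepsilon^{-2H}=o(\log(1/\varepsilon))$. Hence $\kappa$ is admissible for large $n$.

With $u$ and $Y$ as in Appendix A, put $L^\varepsilon_t=\int_0^tg(t-s)u_s\,ds$. Replacing $B$ by $Y$ on $[0,1]$ adds to $\omega^\ell$ a function that converges uniformly to $L^\varepsilon$ as $\ell\to0$. The law of $(B^-,Y)$ is absolutely continuous with respect to that of $(B^-,B)$. So the chaos built from $(B^-,Y)$ is well defined and equals $e^{L^\varepsilon}M$.

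Let $X^\varepsilon$ be the price (2) with $L^\varepsilon$ in place of $L$. Let $f_n(B^-,B)$ be the conditional probability of $\{X^{(n)}\in\Lambda_n\}$ given the noise, in the model $L=0$. By hypothesis $f_n(B^-,B)\to0$ in probability. By Proposition A.3, so does $f_n(B^-,Y)$. Therefore
$$P\big((X^\varepsilon)^{(n)}\in\Lambda_n\big)=Ef_n(B^-,Y)\to0.\tag{11}$$

**Second Step: the smoothing error.** Fubini's theorem and the Beta integral give $L_t-L_t^\varepsilon=\int_0^t\varrho(t-s)\,dL_s$, where
$$\varrho(x)=\frac{\cos\pi H}\pi\int_0^{\varepsilon/(x+\varepsilon)}v^{-1/2-H}(1-v)^{H-1/2}dv .$$
This function decreases from $\varrho(0)=1$. For $\varepsilon\le x\le1$,
$$\varrho(x)+x|\varrho'(x)|\le C(\varepsilon/x)^{1/2}.$$

For $t\in I_i$, split the stochastic integral at $t_{i-2}$, with $L=0$ on negative times. By integration by parts, the recent part is at most $2\sup_{t_{i-2}\le s\le t_i}|L_s-L_{t_{i-2}}|$. This has second moment $O(1/n)$.

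The remote part $\Xi(t)$ is continuously differentiable, and $\sup_{I_i}|\Xi|\le|\Xi(t_{i-1})|+\int_{I_i}|\Xi'|$. For deterministic $f$, regularity gives $E(\int f\,dL)^2\le C\int f^2$. Hence
$$E\sup_{I_i}\Xi^2\le C\int_{1/n}^1\big(\varrho^2+n^{-2}\varrho'^2\big)dx\le C\varepsilon\log n=C/n .$$
Summing over $i$,
$$E\sum_{i\le n}\sup_{I_i}|L-L^\varepsilon|^2\le C.\tag{12}$$

**Third Step: comparison of the returns.** Given $\mathcal F_1$, the returns of $X$ are independent centred normal variables, and so are those of $X^\varepsilon$. The logarithms $x_i$ of their variance ratios satisfy $|x_i|\le\sup_{I_i}|L-L^\varepsilon|$. By (12), the conditional relative entropy $\mathcal K_n=\frac12\sum_i(e^{x_i}-1-x_i)$ is bounded in probability.

Let $p_n$ and $p_n^\varepsilon$ be the two conditional probabilities of $\Lambda_n$. The entropy inequality gives
$$p_n\log(1/p_n^\varepsilon)\le\mathcal K_n+\log2 .$$
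By (11), $p_n^\varepsilon\to0$ in probability. Hence $p_n\to0$ in probability, and $Ep_n\to0$. ∎

## D APPENDIX (Recovery of the Large Jumps)

### D.1 Proof of Theorem 5.1

Put $f(x)=m(a)^{-1}\int_0^xe^{2av}dv$. This function is strictly increasing and convex, with $f(0)=0$ and $f(1)=1$. So $f(x)\le x$. For $0<x<1$ we have $w(n^{-x},R_n)/w_n\to f(x)$.

Write $G=G_{r_n,R_n}/w_n$. Lemma B.1 gives
$$\sup|G|\le\delta(a)+o_P(1).\tag{13}$$

Fix $t,x\in(0,1)$ and split the windows at $n^{-x}$. On $|\tau-t|\le n^{-x}$, Lemma B.1 bounds $|G_{n^{-x},R_n}|$ by $O_P(\sqrt{\log n\log\log n})$. With probability tending to one, it bounds $|G_{r_n,n^{-x}}|$ by
$$(1+o(1))\,\pi\lambda\sqrt{2(1-f(x))(1-x)\,w_n\log n}.$$
Since $1-x\le1-f(x)$, we obtain
$$\sup_{|\tau-t|\le n^{-x}}|G(\tau)|\le\delta(a)(1-f(x))+o_P(1),\qquad G(t)=o_P(1).\tag{14}$$
By (T), (14) also holds when $t$ is the time of a jump of $L$ larger than any fixed $\eta>0$.

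Take $\eta<z-\delta(a)$, and consider the finitely many times $T$ with $|\Delta L_T|>\eta$. At distance at least $R_n$ from all of them, the first term of (4) is at most $\eta+o(1)$ in modulus. By (13), $|S_n|<z$ there with probability tending to one.

Within distance $R_n$ of such a time $T$, uniformly for $h\le R_n$,
$$D_hL(\tau)=\Delta L_T\,(1-|\tau-T|/h)^++o(1).$$
Therefore
$$S_n(\tau)=\Delta L_T\,\pi_n(\tau)+G(\tau)+o(1),\tag{15}$$
where $0\le\pi_n\le1$, $\pi_n(T)=1$, and $\pi_n(\tau)\le f(x)+o(1)$ when $|\tau-T|\ge n^{-x}$.

Apply (13) and (14) on a finite grid of values of $x$, and then refine the grid. Uniformly for $|\tau-T|\le R_n$, we get
$$|S_n(\tau)|\le f(x_\tau)|\Delta L_T|+(1-f(x_\tau))\,\delta(a)+o_P(1),\qquad x_\tau=1\wedge\frac{\log(1/|\tau-T|)}{\log n}.\tag{16}$$
Also $S_n(T)\to\Delta L_T$ in probability.

If $|\Delta L_T|<z$, (16) shows that nothing is recorded near $T$.

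If $|\Delta L_T|>z$, the maximum of $|S_n|$ near $T$ converges to $|\Delta L_T|$. We may assume $\gamma<1$. At distance at least $n^{-1+\gamma}$ from $T$, the bound (16) falls short of this maximum by at least
$$(1-f(1-\gamma))\big(|\Delta L_T|-\delta(a)\big)-o_P(1).$$
So the maximizer is within $n^{-1+\gamma}$ of $T$. By (13) and (15), $S_n$ has the sign of $\Delta L_T$ there. The deletion step removes this neighbourhood of $T$ and, for large $n$, meets no other.

The argument is unchanged if $S_n$ and $z$ are perturbed uniformly by $o_P(1)$. Proposition 3.2 therefore gives the last assertion. ∎

### D.2 Proof of Theorem 6.1

**Absolute continuity.** Let $P_0(\Lambda)=0$. The dyadic samples generate the Borel $\sigma$-field of $C[0,1]$. So $\Lambda$ can be approximated, for the sum of $P_0$ and the law of $X$, by sets depending only on $X^{(2^j)}$. Theorem 4.1 with $H=0$ gives $P(X\in\Lambda,\ J<\delta_c)=0$.

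**No false detections.** For a closed rational interval $I\subset(0,1)$, let $E_I$ be the Borel set of price paths on which $\Sigma_k$ is defined and
$$\sup_I|\Sigma_k|\le\delta_ck+k^{1/3}\quad\text{for all large }k.$$
When $L=0$, Lemma B.1 bounds this supremum by $\delta_ck+O(\log k)$, with failure probability $O(k^{-2})$. Hence $P_0(E_I)=1$.

Let $I\subset(s,t)$ with $s,t$ rational. The process $\tilde L=L_{(\cdot\vee s)\wedge t}-L_s$ satisfies (A0) and (A1). By absolute continuity, the price built from $\tilde L$ lies in $E_I$ almost surely on the event that all jumps in $(s,t]$ are smaller than $\delta_c$. Its statistics $\tilde\Sigma_k$ differ from $\Sigma_k$ on $I$ by a quantity bounded in $k$. So $\mathcal T\cap I$ is empty on this event.

The set $\{t:|\Delta L_t|\ge\delta_c\}$ is finite, so such intervals cover its complement in $(0,1)$. It therefore contains $\mathcal T$.

**Detection, including the critical size.** Fix $t$ and $R$, and write $G_k=G_{e^{-k},R}(t)$. Lemma B.1 i) and polarization give
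$$\operatorname{Cov}(G_j,G_k)=\pi^2\lambda^2(j\wedge k)+O(1).$$
By Gaussian tails, $G_k/k\to0$ almost surely.

The events $\{G_{4^j}>2^j\}$ have probabilities tending to a positive limit. The covariances of their indicators are $O(2^{-|i-j|})$. Their frequency thus converges in $L^2$ to that limit, and infinitely many occur almost surely. The same holds for $-G_k$. By (T), these properties hold almost surely at all jump times of $L$.

Let $T$ be a time with $|\Delta L_T|\ge\delta_c$; by (5), $T<1$ almost surely. Localize, and let $L^0$ be $L$ without its jumps larger than $\delta_c/2$. Doob's inequality gives
$$E\sup_{0<x\le h}|L^0_{T+x}-L^0_T|\le C\sqrt h .$$
By (5), the same bound holds for $\sup_{0<x\le h}|L^0_{T-}-L^0_{T-x}|$, which is the value at $T$ of a predictable process. The removed jumps are isolated. Hence $\int_0^R|D_hL(T)-\Delta L_T|\,dh/h<\infty$ almost surely, and
$$\Sigma_k(T)=k\,\Delta L_T+G_{e^{-k},R}(T)+O(1).$$
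It follows that $\Sigma_k(T)/k\to\Delta L_T$, and that $|\Sigma_k(T)|\ge\delta_ck+\sqrt k-O(1)$ infinitely often. This proves ii).

On $\{J\ge\delta_c\}$, the price path almost surely lies outside $\bigcap_IE_I$, a set of full $P_0$-measure. This completes i).

**Equivalence.** The process $A$ is the quadratic variation of $X$, and the law of $X$ given $A$ is the same in all our models. It is thus enough to compare the law $\mu$ of $e^LM$ with the law $\mu_0$ of $M$. By i), $\mu\ll\mu_0$; let $D$ be the density.

Shifting $B$ by a smooth function $\phi$ with $\phi(0)=0$ multiplies $M$ by $e^{g*\phi'}$. Since $L$ is independent of $B$, the Cameron-Martin theorem shows that both $\mu$ and $\mu_0$ are quasi-invariant under this multiplication.

So the event $\{D(M)>0\}$ is invariant, up to null sets, under a dense family of Cameron-Martin shifts. Wiener measure is ergodic under these shifts. The event has positive probability, hence probability one. This proves iii). ∎
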